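# A Short Proof of the Extended Sure Independence Screening Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal correlations offer an inexpensive way to discard variables from a very large linear model. The main theorem of Ahmed and Bajwa on extended sure independence screening (ExSIS) states how many variables it suffices to keep when the design obeys a screening condition and the smallest nonzero coefficient is large enough. Their proof counts large correlations along a nested sequence of submodels. This paper replaces it with a few lines that need no counting, iteration, or auxiliary lemma. The proof observes that (*i*) the hypotheses already rank every active variable above every inactive one, by the standard thresholding comparison, and (*ii*) the prescribed model size is never below the sparsity level. The theorem therefore holds with the smallest possible model size. A separate example shows that its threshold on the smallest coefficient cannot be lowered.

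## I. Introduction

In the linear model $y=X\beta+\text{noise}$, the number of variables $p$ may be so much larger than the sample size $n$ that even convex methods of inference become expensive. If only $k$ entries of $\beta$ are nonzero, a natural remedy is to rank the variables by their marginal correlations $|X_i^\top y|$ and keep the top $d$. Computing these correlations takes $\mathcal O(np)$ operations. The question for the analyst is how large $d$ must be to keep all $k$ active variables. Ahmed and Bajwa gave an answer for arbitrary design matrices in [1, Theorem 1], and the purpose of this paper is to prove that theorem directly.

### A. Relationship to Prior Work

Fan and Lv [2] analyzed this procedure for random designs under the name *sure independence screening*. The ExSIS theorem replaces their distributional assumptions with a deterministic *screening condition*. Its proof in [1], the only one we know of, has three parts. One lemma bounds the number of large correlations in a submodel by estimating an $\ell_1$ norm from above and below. A second determines when this bound is less than the size of the submodel. An iteration then applies both lemmas to smaller and smaller submodels.

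A parallel literature asks when thresholding recovers the support exactly. It includes the work of Schnass and Vandergheynst [3], Genovese, Jin, and Wasserman [4], and Bajwa, Calderbank, and Jafarpour [5]. Conditions for uniform recovery over classes of coefficient vectors appear in [6], [7]. The standard technique there is to compare the weakest active correlation with the strongest inactive one.

We borrow that comparison and claim no novelty for it. The closest precedents are the argument following Lemma 3 in [4] and the noiseless group version in Bajwa and Mixon [8, eqs. (32)–(34)]. A form that allows for noise is Condition F′ of [4].

### B. Our Contributions

We show that the ExSIS theorem, although formulated as a screening result, lies entirely within the exact recovery regime. This removes all three parts of the original argument. What remains uses only the triangle inequality and the fact that a sum of $k$ numbers is at least $k$ times the smallest. The hypotheses and constants are unchanged, and the conclusion improves to every $d\ge k$.

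We also show that, for $k\ge2$, the screening condition supports no such guarantee below the threshold in the theorem. This second result plays no role in the proof of the first.

### C. Notation and Organization

We write $[[p]]=\{1,\dots,p\}$, let $X_i$ be column $i$ of $X$, and allow equality in the symbol $\subset$. Sec. II fixes the model and the algorithm. Sec. III states, discusses, and proves the theorem. Sec. IV treats sharpness, and Sec. V concludes.

## II. Problem Formulation

Consider
$$
y=X\beta+\eta, \tag{1}
$$
where $X\in\mathbb R^{n\times p}$ has columns of unit $\ell_2$ norm and $\eta\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma\ge0$. The support $\mathcal S:=\{i:\beta_i\ne0\}$ has $k$ elements, with $1\le k<\min\{n,p\}$. Variables in $\mathcal S$ are called *active*, and $\beta_{\min}:=\min_{i\in\mathcal S}|\beta_i|$. The matrix $X$ may be deterministic or random.

> **Algorithm 1: Screening by marginal correlations**
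>
> **Input:** $X$, $y$, and a positive integer $d$.
> 1. Compute $w=X^\top y$.
> 2. Return the set $\widehat{\mathcal S}_d$ of indices of the $d$ largest values of $|w_i|$.

Ties may be broken in any way, and $\widehat{\mathcal S}_d=[[p]]$ if $d\ge p$. Screening succeeds when $\mathcal S\subset\widehat{\mathcal S}_d$.

## III. Sufficient Conditions for Sure Screening

The assumption on the design limits how much the other active variables contribute to each correlation.

**Definition 1** (Screening Condition [1]). Given $\beta$ and a number $b=b(n,p)\in(0,1/\sqrt k)$, the matrix $X$ obeys the *$(k,b)$-screening condition* if
$$
\max_{i\in\mathcal S}\Big|\sum_{j\in\mathcal S\setminus\{i\}}X_i^\top X_j\beta_j\Big|\le b\|\beta\|_2, \tag{SC-1}
$$
$$
\max_{i\notin\mathcal S}\Big|\sum_{j\in\mathcal S}X_i^\top X_j\beta_j\Big|\le b\|\beta\|_2. \tag{SC-2}
$$

**Theorem 1** (ExSIS). *In model (1), let $X$ obey the $(k,b)$-screening condition, and suppose that*
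$$
\Delta:=\frac{\beta_{\min}}{\|\beta\|_2}-2b-\frac{4\sqrt{\sigma^2\log p}}{\|\beta\|_2}>0. \tag{2}
$$
*On the event $\mathcal G_\eta:=\{\|X^\top\eta\|_\infty\le2\sqrt{\sigma^2\log p}\}$, we have $\mathcal S\subset\widehat{\mathcal S}_d$ for every $d\ge k$. In particular, this inclusion holds for every $d\ge\lceil\sqrt k/\Delta\rceil$.*

The last assertion is [1, Theorem 1]. The complete proof is in Sec. III-B and can be read independently of the discussion.

### A. Discussion

We first consider the model size. The bound $\lceil\sqrt k/\Delta\rceil$ diverges as $\Delta\searrow0$, whereas Theorem 1 gives $\widehat{\mathcal S}_k=\mathcal S$ for every $\Delta>0$. No $d<k$ can succeed. Nor does one need to know $k$: since (2) forces $2b<1/\sqrt k$, the choice $d=\lfloor1/(4b^2)\rfloor$ always suffices.

Next, the distribution of the noise matters only through the probability of $\mathcal G_\eta$. If $X$ is fixed or independent of $\eta$, each $X_i^\top\eta$ is $\mathcal N(0,\sigma^2)$. A standard normal $Z$ satisfies $\Pr(|Z|>t)\le\sqrt{2/\pi}\,t^{-1}e^{-t^2/2}$ for $t>0$. Taking $t=2\sqrt{\log p}$ and a union bound over the columns gives
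$$
\Pr(\mathcal G_\eta)\ge1-\big(p\sqrt{2\pi\log p}\big)^{-1}.
$$
Thus the high-probability form of the theorem in [1] follows as well.

Finally, we explain why the iteration in [1] can be dropped. With $\tau:=b\|\beta\|_2+2\sqrt{\sigma^2\log p}$, it passes from a submodel of size $q$ to one whose size, up to rounding, is
$$
f(q)=\frac{\tau q+\|\beta\|_1}{\beta_{\min}-\tau}.
$$
The fixed point of $f$ is $\|\beta\|_1/(\beta_{\min}-2\tau)\le\sqrt k/\Delta$, which accounts for the original bound on $d$. The iteration relies on $f$ having slope less than one, that is, on $\tau<\beta_{\min}-\tau$. But this same inequality separates the active correlations from the inactive ones before any iteration takes place.

### B. Proof of Theorem 1

The idea is that every entry of $w$ lies at distance less than $\beta_{\min}/2$ from the corresponding entry of $\beta$.

*Proof.* Put $\tau:=b\|\beta\|_2+2\sqrt{\sigma^2\log p}$, so that (2) reads $\beta_{\min}>2\tau$. Since $X_i^\top X_i=1$, the screening condition and $\mathcal G_\eta$ give, for every $i\in[[p]]$,
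$$
|w_i-\beta_i|=\Big|\sum_{j\in\mathcal S\setminus\{i\}}X_i^\top X_j\beta_j+X_i^\top\eta\Big|\le\tau .
$$
Hence, for all $i\in\mathcal S$ and $j\notin\mathcal S$,
$$
|w_i|\ge\beta_{\min}-\tau>\tau\ge|w_j|.
$$
The active variables thus occupy the first $k$ ranks, and $\mathcal S\subset\widehat{\mathcal S}_d$ whenever $d\ge k$. Lastly, $\|\beta\|_2^2\ge k\beta_{\min}^2$ gives $0<\Delta\le\beta_{\min}/\|\beta\|_2\le1/\sqrt k$, so $\lceil\sqrt k/\Delta\rceil\ge k$. ∎

## IV. Screening Below the Threshold

Since screening asks for less than exact recovery, one might hope to relax (2) by keeping more variables. The next result shows that the screening condition and $\mathcal G_\eta$ alone do not permit this.

**Proposition 1** (Sharpness). *Fix $2\le k<\min\{n,p\}$, a vector $\beta\in\mathbb R^p$ with $k$ nonzero entries, $b\in(0,1/\sqrt k)$, and $\sigma\ge0$ such that $\Delta<0$. There is an $n\times p$ matrix $X$ with unit-norm columns that obeys the $(k,b)$-screening condition and has the following property. With positive probability, $\mathcal G_\eta$ holds and $\mathcal S\not\subset\widehat{\mathcal S}_d$ for every $d<p$.*

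The proof, in Appendix A, lets the other active variables partly cancel the weakest one. Such cancellation is a known obstacle to marginal regression [4, Sec. 2.2], and here it is tuned to the constants in (2). The proposition concerns worst-case designs, so it does not rule out better guarantees under further assumptions on $X$.

## V. Conclusion

The ExSIS theorem follows from one entrywise bound on $X^\top y-\beta$. Its hypotheses guarantee success with $d=k$ whenever $\Delta>0$. For $k\ge2$ and $\Delta<0$, the screening condition and $\mathcal G_\eta$ do not guarantee that Algorithm 1 can safely discard even one variable.

## Appendix A: Proof of Proposition 1

After relabeling and, if necessary, changing the sign of one coefficient and its column, assume $\mathcal S=[[k]]$ and $\beta_1=\beta_{\min}=:m$. Let $\tau$ be as in Sec. III-B. Since $\Delta<0$ means $\tau>m/2$, there is $\theta\in(0,1)$ with $m/2<\theta\tau\le2m/3$. Set
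$$
u:=\theta b\|\beta\|_2,\qquad v:=2\theta\sqrt{\sigma^2\log p},
$$
so that $u+v=\theta\tau$.

**Step 1 (The design).** Let $e_1,\dots,e_n$ be the standard basis, $z:=\sum_{j=2}^k\beta_je_j$, and $r:=\|z\|_2\ge m>u$. Define the unit vectors
$$
X_1:=\sqrt{1-u^2/r^2}\;e_1-\frac{u}{r^2}z,\qquad X_j:=e_j\quad(2\le j\le k).
$$
The signal $s:=\sum_{j\le k}\beta_jX_j=mX_1+z$ is orthogonal to $e_{k+1}$ and satisfies
$$
\|s\|_2^2=m^2-2mu+r^2\ge2m(m-u)\ge\tfrac23m^2>u^2.
$$
We may therefore take all the inactive columns equal to the unit vector
$$
X_j:=\frac{u}{\|s\|_2^2}\,s+\sqrt{1-u^2/\|s\|_2^2}\;e_{k+1}\qquad(j>k).
$$
The sum $\sum_{j\in\mathcal S\setminus\{i\}}X_i^\top X_j\beta_j$ equals $-u$ for $i=1$, equals $-um\beta_i/r^2$ for $2\le i\le k$, and equals $u$ for $i>k$. In the middle case $m\le r$ and $|\beta_i|\le r$. Each sum therefore has magnitude at most $u\le b\|\beta\|_2$, and the screening condition holds.

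**Step 2 (The noise).** The columns $X_1,\dots,X_{k+1}$ are linearly independent, so their span contains a unique $\eta_0$ with
$$
X_1^\top\eta_0=-v,\qquad X_j^\top\eta_0=0\quad(2\le j\le k),\qquad X_{k+1}^\top\eta_0=v.
$$
At $\eta=\eta_0$, the event $\mathcal G_\eta$ holds and
$$
|w_1|=m-\theta\tau<\theta\tau=|w_j|\qquad\text{for all }j>k. \tag{3}
$$
If $\sigma=0$, then $\eta=\eta_0=0$ almost surely. If $\sigma>0$, then $\|X^\top\eta_0\|_\infty=v<2\sqrt{\sigma^2\log p}$. In that case both $\mathcal G_\eta$ and the strict inequalities $|w_1|<|w_j|$ in (3) persist on a neighborhood of $\eta_0$, which has positive Gaussian probability.

Whenever these inequalities hold, Algorithm 1 can keep variable 1 only by keeping every inactive variable. Hence $\mathcal S\subset\widehat{\mathcal S}_d$ forces $d\ge p$. ∎
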